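\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\overline{R}}

\begin{document}
\title{Bandits with Linear Rewards and Arbitrarily Coupled I.I.D.\ Variables: Optimal Deterministic Regret and the Value of Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-armed bandit problem with linear rewards, a player repeatedly selects at most $L$ of $N$ random processes, observes them, and collects a weighted sum. The standard analysis takes the vector of processes to be i.i.d.\ over time. We ask what is achievable when each process is i.i.d.\ but the processes are coupled in an unknown way, across time slots as well as within them. The LLR and UCB1 policies can then have linear regret with only two arms. For a known horizon $n$, bounded weights and a unique optimal arm with gap $\Delta_{\min}$, we give a deterministic policy with $O(N)$ storage whose regret is $O(NL\ln n/\Delta_{\min})$, up to lower-order terms, under every coupling. Our main result, for Bernoulli variables and any finite set of arms, is the exact coefficient of $\ln n$ for deterministic policies that must learn under every coupling. It is the value of the Graves--Lai program with the \emph{sum} of divergences replaced by their \emph{maximum}, and it must be paid even when the variables happen to be independent. Randomized policies can do better. On disjoint paths of $L$ independent and identical links, in the limit of a small gap, $\rho\log_2 n$ random bits multiply the optimal coefficient by exactly $1-\rho+\rho/L$ for $\rho\le1$, and further bits give no further gain.
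\end{abstract}

\section{Introduction}

A multi-armed bandit asks a player to choose repeatedly among arms with unknown mean rewards, weighing what a choice earns against what it teaches. Gai, Krishnamachari and Jain~\cite{GKJ} brought this problem to network optimization. They consider $N$ random processes $X_i(t)$, such as the qualities of the links of a network. An arm is a vector $a$ with at most $L$ non-zero entries, such as a path or a matching. Playing it earns $a\cdot X(t)$ and reveals the $X_i(t)$ with $a_i\ne0$. Their policy, Learning with Linear Rewards (LLR), keeps one confidence interval for each process.

The assumptions of~\cite{GKJ} are stated one process at a time: each is i.i.d.\ over time, and different processes need not be independent. Remark~3 there makes this explicit by conditioning $X_i(t)$ on its own past only. The analysis needs more. It is valid when the \emph{vectors} $X(1),X(2),\dots$ are i.i.d., which is what later work assumes. The difference matters in networks, where traffic on one link reappears later on the next. In a tandem of discrete-time Bernoulli queues in equilibrium, the departures from each queue are exactly i.i.d.~\cite{HB}, yet a departure upstream predicts one downstream. No test applied to a single link detects such dependence.

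In this work we ask what regret is possible under the per-process assumption alone. We first show that LLR can have linear regret, whatever its exploration constant. Our remaining results assume a known horizon $n$ and a unique optimal arm. We give a deterministic block version of LLR that, under every coupling, attains the order of regret that is optimal for i.i.d.\ vectors. It needs linear storage and the same optimization routine as LLR.

We then determine the best coefficient of $\ln n$. For Bernoulli variables and any finite set of arms, a deterministic policy that learns under every coupling must pay a constant $C(\theta)$, defined in~\eqref{eq:C}, on every instance with i.i.d.\ vectors. A single deterministic policy pays no more than $C(\theta)$ under any coupling. The constant expresses that evidence from different processes cannot be added up: each alternative has to be ruled out by one process alone. Confidence boxes like those of LLR are wasteful for independent variables, but they have exactly the right shape here.

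We also show that randomization lowers the coefficient, by a factor of up to $L$. For disjoint paths with independent, identical links on each path, we find the exact trade-off between random bits and regret in the limit of a small gap. The policies that attain these sharp constants are not computationally efficient.

Section~\ref{sec:related} reviews related work and Section~\ref{sec:model} states the model. Section~\ref{sec:policy} shows the failure of LLR and presents two deterministic policies. Section~\ref{sec:analysis} analyzes them and proves the matching lower bound. Section~\ref{sec:app} gives network examples, Section~\ref{sec:bits} treats randomized policies, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}

Lai and Robbins~\cite{LR} found the optimal coefficient of $\ln n$ for independent arms, and Graves and Lai~\cite{GL} expressed it for structured problems as the value of an optimization problem. Auer \emph{et al.}~\cite{ACF} allow arbitrary dependence between arms in their analysis of UCB1. Their rewards are indexed by the number of plays of an arm, so a policy cannot choose which entries of a sequence it sees. Our counterexample concerns rewards indexed by time and does not affect their result.

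For linear rewards and i.i.d.\ vectors, Kveton \emph{et al.}~\cite{Kv} improved the bound of~\cite{GKJ} to $O(NL\ln n/\Delta_{\min})$ for binary arms, and showed that this order is optimal. Our block policy uses a charging argument in the spirit of theirs. Combes \emph{et al.}~\cite{Co} gave the Graves--Lai bound for independent Bernoulli variables and a policy that exploits independence. Degenne and Perchet~\cite{DP} exploit a known covariance bound. Perrault \emph{et al.}~\cite{PPV} learn the covariance with a deterministic policy, and for small gaps they gain nearly a factor of $L$ when the variables turn out to be independent. Our lower bound shows that no deterministic policy can keep this gain and also learn under every coupling.

The closest bandit models are those of Gr\"unew\"alder and Khaleghi~\cite{GK} and Zadorozhnyi \emph{et al.}~\cite{ZBC}, where single arms are played and the joint process is stationary and mixing. The former paper shows that adaptive sampling distorts dependent rewards, and counters this with blocks of consecutive plays, as we do. The bounds in both papers depend on mixing coefficients, whereas our joint process need not be mixing or stationary. Fiez \emph{et al.}~\cite{FSR} show that UCB can fail when actions drive a Markovian state. Allesiardo \emph{et al.}~\cite{AFM} randomize the order of plays to cope with means that vary over time. In sequential testing, Dandapanthula and Ramdas~\cite{DR} and Wang \emph{et al.}~\cite{WDR} use a lagged copy of a data stream to break optional stopping. Our counterexample uses a coupling of the same kind.

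Several tools are borrowed. Aligning rare events by a coupling is classical~\cite{LR76}. The scheme of estimating, verifying and falling back follows Lattimore and Szepesv\'ari~\cite{LS}. The statistic of Section~\ref{sec:bits} has the form used by Honda and Takemura~\cite{HT}. We shorten random seeds by the standard argument of Newman~\cite{Ne}; see Bubeck \emph{et al.}~\cite{BLPS} for a related reduction in adversarial bandits. To our knowledge, the constant $C(\theta)$ and the trade-off with random bits are new.

\section{Problem Formulation}\label{sec:model}

The arms form a finite set $\F$ of non-zero vectors in $[0,\infty)^N$. Let $\A_a=\{i:a_i\ne0\}$, $L=\max_a|\A_a|$ and $a_{\max}=\max_{a,i}a_i$. We assume that every $i$ lies in some $\A_a$. In slot $t$ the player chooses $a(t)\in\F$, earns $a(t)\cdot X(t)$, and observes $X_i(t)$ for $i\in\A_{a(t)}$.

We view $(X_i(t))$ as an array with entries in $[0,1]$, with a row for each process and a column for each slot. A \emph{coupling with mean $\theta$} is any law of the array under which each row $i$ is i.i.d.\ with mean $\theta_i$. It is \emph{Bernoulli} if the entries are in $\{0,1\}$ and $\theta\in(0,1)^N$. It is \emph{memoryless} if the columns are i.i.d.\ vectors.

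A policy may depend on the horizon $n$. It has a seed $S$ of $b_n$ fair bits, independent of the array, and its choices are functions of $S$ and of past observations. It is \emph{deterministic} if $b_n=0$, and has \emph{rate} $\rho$ if $b_n\le(\rho+o(1))\log_2n$.

Let $\theta^*=\max_a a\cdot\theta$ and $\Delta_a=\theta^*-a\cdot\theta$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps, and let $T_a$ be the number of plays of $a$ up to slot $n$. The regret and the pseudo-regret are
\[
R_n=n\theta^*-\E\sum_{t=1}^n a(t)\cdot X(t),\qquad \Rb_n=\sum_a\Delta_a\,\E T_a .
\]
They agree for memoryless couplings but can differ in general. Following~\cite{LR}, we call a policy \emph{uniformly good} if $\Rb_n=o(n^\epsilon)$ for every $\epsilon>0$ and every Bernoulli coupling.

We write $a^*$ for the optimal arm when it is unique, and $d(p,q)$ for the Kullback--Leibler divergence between Bernoulli laws. Asymptotic notation refers to $n\to\infty$ with the instance fixed. Throughout,
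\[
\ell=\ln n,\qquad v=\lceil\ell^{1/2}\rceil,\qquad w=\lceil\ell^{3/2}\rceil,\qquad\delta=\ell^{-1/8},
\]
so that $v\delta^2\ge\ell^{1/4}$ and $w\delta^2\ge\ell^{5/4}$.

\section{Policy Design}\label{sec:policy}

\subsection{A Naive Approach}

One may try to ignore the coupling. For $\F=\{(1,0),(0,1)\}$, LLR and UCB1 play each arm once and then maximize the index $\hat\theta_i+\sqrt{c\ln t/m_i}$ with $c=2$. Here $m_i$ counts the observations of $X_i$ and $\hat\theta_i$ is their average. Ties may be broken by any fixed rule.

\begin{theorem}\label{th:fail}
Let $\xi_0,\xi_1,\dots$ be independent fair bits, and let $X_1(t)=\xi_{t-1}$ and $X_2(t)=\xi_t/3$. For every $c>0$, the index policy has $R_n=\Omega(n)$ and $\Rb_n=\Omega(n)$.
\end{theorem}

\begin{IEEEproof}
Arm 1 is optimal, with gap $1/3$. We show that, with positive probability, the policy samples it only when it pays nothing.

If all bits are $0$, the policy always plays an arm with the smaller count. Fix a large slot $\tau$ in which it then plays arm 2. The bits $Z_1,Z_2,\dots$ revealed by the plays of arm 2 after slot $\tau$ are independent and fair, and independent of $\xi_0,\dots,\xi_\tau$. Hence the event
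\[
\xi_0=\dots=\xi_{\tau-1}=0,\qquad\xi_\tau=1,\qquad Z_1+\dots+Z_k\le2k/3\ \text{ for all }k
\]
has positive probability. We work on this event, where $\hat\theta_2\le2/9$ at all times.

Put $g_t=\sqrt{c\ln t}$. Suppose that arm 2 is played in a slot $t\ge\tau$ and that arm 1 has returned only zeros so far. Let $m_1,m_2$ be the counts before slot $t$. While $\hat\theta_1=0$, arm 1 is played only if $m_1\le m_2$, and after slot $\tau$ only if $m_1<m_2$. So $m_1\le m_2+1$, and $m_1\le m_2$ if $t>\tau$.

\emph{Case $\xi_t=1$.} Then $\hat\theta_2$ rises by at least $1/(9t)$. The bonus of arm 2 falls by at most $g_t/(2m_2^{3/2})=o(1/t)$, and that of arm 1 rises by at most $g_{t+1}-g_t=o(1/t)$. Since $\tau$ is large, arm 2 is played again in slot $t+1$.

\emph{Case $\xi_t=0$.} Then $t>\tau$. If arm 1 is played in slot $t+1$, it returns $0$. We claim that arm 2 is then played in slot $t+2$. Let $s>0$ be the total reward from arm 2, which does not change in these two slots. In slot $t$ the index of arm 2 exceeds that of arm 1 by $(s-g_t\phi(m_1,m_2))/m_2\ge0$, where
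\[
\phi(m_1,m_2)=\frac{m_2}{\sqrt{m_1}}-\sqrt{m_2}=\frac{m_2-m_1}{\sqrt{m_1}\,\bigl(1+\sqrt{m_1/m_2}\bigr)} .
\]
The last form gives $\phi(m_1+1,m_2+1)\le\sqrt{m_1/(m_1+1)}\,\phi(m_1,m_2)$. Also $g_{t+2}^2/g_t^2\le1+2/(t\ln t)<1+1/m_1$. Therefore $g_{t+2}\,\phi(m_1+1,m_2+1)<s$, which proves the claim.

By induction, arm 1 returns only zeros and $T_2\ge(n-1)/2$ on our event. Thus $\Rb_n=\E T_2/3=\Omega(n)$.

Finally, $\xi_t$ is fair given the observations before slot $t$. So is $\xi_{t-1}$, unless arm 2 was played in slot $t-1$. The expected reward in slot $t$ is therefore at most
\[
\tfrac12-\tfrac13\Pr\{\text{arm 2 in slot }t\}+\tfrac12\Pr\{\text{arm 2 in slot }t-1,\ \xi_{t-1}=1\}.
\]
Summing over $t$ gives $R_n\ge(\frac13-\frac14)\E T_2$.
\end{IEEEproof}

Both rows in this example are i.i.d., so Remark~3 of~\cite{GKJ} does not hold as stated. The cause is that the data can steer the sampling times. Our policies restrict these times to a small family.

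\subsection{A Block Policy}

Block-LLR, shown in Algorithm~\ref{alg:block}, estimates each $\theta_i$ from a single interval of slots. There are at most $n^2$ intervals, so all of them are accurate at once with high probability. The length of a block is chosen to balance its cost against the number of estimates that it improves.

\begin{algorithm}[ht]
\caption{Block-LLR}\label{alg:block}
\begin{algorithmic}[1]
\State In slots $i=1,\dots,N$, play an arm that observes $X_i$, and set $\hat\theta_i=X_i(i)$, $m_i=1$.
\While{slots remain}
\State Choose $a\in\F$ maximizing $\sum_i a_i\bigl(\hat\theta_i+\sqrt{3\ell/(2m_i)}\bigr)$.
\State Sort $(m_i)_{i\in\A_a}$ as $m_{(1)}\le m_{(2)}\le\cdots$, and choose $j$ maximizing $j^{2/3}/\sqrt{m_{(j)}}$.
\State Play $a$ for $B=2m_{(j)}$ slots, or until slot $n$.
\State For each $i\in\A_a$ with $m_i<B$, set $m_i=B$ and let $\hat\theta_i$ be the average of $X_i$ over this block.
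\EndWhile
\end{algorithmic}
\end{algorithm}

We call $B$ the length of the block even if it is cut short at slot $n$. Lengths are powers of two. Each length $B$ is used at most $N$ times, since such a block raises some $m_i$ to $B$. The policy therefore stores $O(N)$ numbers and solves at most $N\log_2(2n)$ linear problems over $\F$.

\subsection{A Policy with the Optimal Coefficient}

A \emph{plan} is a vector $y\in\{v,\dots,w\}^{\F}$ of numbers of plays. Put $m_i(y)=\sum_{a:\,i\in\A_a}y_a$, and define the box
\[
\mathcal B(\theta',y)=\bigl\{\lambda\in[0,1]^N:\ m_i(y)\,d(\theta'_i,\lambda_i)\le\ell+\sqrt\ell\ \text{ for all }i\bigr\}.
\]
Given an estimate $\tilde\theta$ and an arm $\tilde a$, call $y$ \emph{safe} if $\tilde a$ maximizes $a\cdot\lambda$ for every $\lambda\in\mathcal B(\theta',y)$ and every $\theta'\in[0,1]^N$ with $\|\theta'-\tilde\theta\|_\infty\le2\delta$.

Algorithm~\ref{alg:box} carries out the cheapest safe plan. In each step the arms are played in a fixed order, and averages use the observations of that step only. To \emph{commit} to an arm is to play it until slot $n$.

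\begin{algorithm}[ht]
\caption{Learning with Box Certificates (LBC)}\label{alg:box}
\begin{algorithmic}[1]
\State Play every arm $v$ times. Let $\tilde\theta$ be the vector of averages, and let $\tilde a$ maximize $a\cdot\tilde\theta$.
\State If no plan is safe, go to step 4. Otherwise choose a safe $y$ minimizing $\sum_ay_a(\tilde a-a)\cdot\tilde\theta$.
\State Play every arm $a$ for $y_a$ slots, with averages $\hat\theta$. If $\|\hat\theta-\tilde\theta\|_\infty\le2\delta$, commit to $\tilde a$.
\State (Fallback) Play every arm $w$ times, and commit to the best arm for the resulting averages.
\end{algorithmic}
\end{algorithm}

\section{Analysis of Regret}\label{sec:analysis}

\subsection{A Finite-Time Bound}

\begin{theorem}\label{th:block}
For every coupling and every horizon $n\ge N$, Block-LLR satisfies
\[
\Rb_n\le\frac{679\,a_{\max}^2NL\ln n}{\Delta_{\min}}+3N\Delta_{\max}.
\]
If the optimal arm is unique, then also $R_n=\Rb_n+O(\sqrt{\ln n}\,\ln\ln n)$.
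\end{theorem}

We use two lemmas. Both treat one row at a time, so they hold for every coupling.

\begin{lemma}[Chernoff--Hoeffding bound~\cite{Ho}]\label{lem:ch}
Let $\bar X$ be the average of row $i$ over a fixed set of $m$ slots. Then $\Pr\{\bar X\le p\}\le e^{-md(p,\theta_i)}$ for $p\le\theta_i$, and likewise for the upper tail. In particular, for $u>0$,
\[
\Pr\{m\,d(\bar X,\theta_i)>u\}\le2e^{-u},\qquad\Pr\{|\bar X-\theta_i|\ge u\}\le2e^{-2mu^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:two}
Let the optimal arm be unique. Suppose that, with probability $1-O(1/n)$, the sequence of plays lies in a fixed family of $K$ sequences, each with at most $M$ non-optimal entries. Then $|R_n-\Rb_n|=O(1+\sqrt{M\ln(2K)})$.
\end{lemma}

\begin{IEEEproof}
We have $R_n-\Rb_n=\sum_i\E\sum_t(a_i^*-a_i(t))(X_i(t)-\theta_i)$. For a fixed sequence in the family and a fixed $i$, the inner sum has at most $M$ non-zero terms, which are independent, centered and bounded. It is thus sub-Gaussian with variance parameter $O(M)$, and the expected maximum of its absolute value over the family is $O(\sqrt{M\ln(2K)})$. The exceptional event contributes $O(1)$.
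\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:block}]
By Lemma~\ref{lem:ch}, with probability at least $1-2N/n$, the average of every row $i$ over every interval $J\subseteq[1,n]$ is within $\sqrt{3\ell/(2|J|)}$ of $\theta_i$. The complementary event and the initialization together cost at most $3N\Delta_{\max}$. We work on the good event.

Consider a block of length $B$ with a non-optimal arm $a$. The choice of $j$ gives $m_{(k)}^{-1/2}\le(j/k)^{2/3}\sqrt{2/B}$ for all $k$, and $\sum_{k\le L}k^{-2/3}\le3L^{1/3}$. The index of $a$ is at least $\theta^*$, so
\[
\Delta_a\le2a_{\max}\sqrt{3\ell/2}\sum_k m_{(k)}^{-1/2}\le\frac{\gamma L}{\sqrt B}\Bigl(\frac jL\Bigr)^{2/3},\qquad\gamma^2=108\,a_{\max}^2\ell .
\]
Put $\bar B=(\gamma L/\Delta_{\min})^2$. As $\Delta_a\ge\Delta_{\min}$, we get $(L/j)^{1/3}\le(\bar B/B)^{1/4}$, and in particular $B\le\bar B$. Split the cost of the block equally among the $j$ variables with the smallest counts. Each is charged at most
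\[
\frac{B\Delta_a}{j}\le\gamma\sqrt B\,(L/j)^{1/3}\le\gamma\sqrt{\bar B}\,(B/\bar B)^{1/4}.
\]
A charged variable has its count raised from at most $B/2$ to $B$, so it is charged at most once for each power of two $B\le\bar B$. Its total charge is at most $\gamma\sqrt{\bar B}/(1-2^{-1/4})\le679\,a_{\max}^2L\ell/\Delta_{\min}$. This proves the first claim.

For the second claim, note that $\bar B=O(\ell)$. There are $O(\ln\ell)$ non-optimal blocks, of total length $O(\ell)$. The lengths of the blocks of $a^*$ strictly increase. Any of them that exceeds $2\max(\bar B,1)$ is exactly twice the previous one, since only a block of $a^*$ can have set so large a count. The list of these lengths therefore has $\ell^{O(1)}$ possible values. Each non-optimal block is specified by its arm, its length and its position among $O(\ell)$ blocks. So Lemma~\ref{lem:two} applies with $M=O(\ell)$ and $\ln K=O((\ln\ell)^2)$.
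\end{IEEEproof}

\subsection{The Optimal Coefficient}

Let $\theta\in(0,1)^N$ have a unique optimal arm $a^*$. The alternatives that playing $a^*$ cannot reveal are
\[
\Lambda(\theta)=\bigl\{\lambda\in(0,1)^N:\ \lambda_i=\theta_i\text{ for }i\in\A_{a^*},\ \ \max_a a\cdot\lambda>\theta^*\bigr\}.
\]
For $x=(x_a)_{a\ne a^*}\ge0$, let $m_i(x)$ be the sum of the $x_a$ with $i\in\A_a$. Define
\begin{equation}\label{eq:C}
C(\theta)=\inf\Bigl\{\sum_{a\ne a^*}x_a\Delta_a:\ \ \max_i\,m_i(x)\,d(\theta_i,\lambda_i)\ge1\ \text{ for all }\lambda\in\Lambda(\theta)\Bigr\}.
\end{equation}
This is finite because $\Lambda(\theta)$ is bounded away from $\theta$.

\begin{theorem}\label{th:main}
Let $\theta\in(0,1)^N$ have a unique optimal arm.
\begin{enumerate}
\item[(a)] The deterministic policy LBC is uniformly good. Under every coupling with mean $\theta$, both $R_n$ and $\Rb_n$ are at most $(C(\theta)+o(1))\ln n$.
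\item[(b)] Under every memoryless Bernoulli coupling with mean $\theta$, every uniformly good policy of rate $\rho<1$ satisfies
\[
\liminf_{n\to\infty}R_n/\ln n\ge(1-\rho)\,C(\theta).
\]
\end{enumerate}
In particular, $C(\theta)$ is the optimal coefficient for uniformly good deterministic policies at each such memoryless coupling.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(a)]
There are $\ell^{O(1)}$ plans, and the plan, or its absence, determines the slots used by every step. We apply Lemma~\ref{lem:ch} to every row and every possible plan, and take union bounds.

With probability at least $1-\ell^{O(1)}(e^{-\ell-\sqrt\ell}+e^{-2w\delta^2})=1-o(1/n)$, we have $\theta\in\mathcal B(\hat\theta,y)$ if step 3 is run, and the averages of step 4 are within $\delta$ of $\theta$ if that step is run. For large $n$ the policy then commits to an optimal arm; in step 3 this is because the plan is safe. This argument does not use uniqueness. Commitment occurs within $3|\F|w$ slots, so LBC is uniformly good.

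Now let $x$ be feasible in~\eqref{eq:C} and let $\epsilon>0$. Consider the plan with $y_a=\lceil(x_a+\epsilon)\ell\rceil$ for $a\ne a^*$ and $y_{a^*}=w$. We claim that for large $n$ it is safe whenever $\|\tilde\theta-\theta\|_\infty\le\delta$. In that case $\tilde a=a^*$.

If the claim fails, then along a subsequence there are $\theta'\to\theta$, a fixed arm $a\ne a^*$, and points of $\mathcal B(\theta',y)$ at which $a$ beats $a^*$ and which converge to some $\lambda$. Since $w/\ell\to\infty$, we have $\lambda_i=\theta_i$ on $\A_{a^*}$. For the other $i$, lower semicontinuity of $d$ gives $(m_i(x)+\epsilon)\,d(\theta_i,\lambda_i)\le1$. Hence $\lambda\in(0,1)^N$ and $m_i(x)\,d(\theta_i,\lambda_i)<1$ for all $i$. Also $a\cdot\lambda\ge\theta^*>a\cdot\theta$, so $\A_a$ contains some $i\notin\A_{a^*}$. Raising this $\lambda_i$ slightly gives a point of $\Lambda(\theta)$ that violates the constraint on $x$. This proves the claim.

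With probability at least $1-\ell^{O(1)}e^{-2v\delta^2}=1-o(1/w)$, the averages of steps 1 and 3 are within $\delta$ of $\theta$. The estimated gaps are then $(1+o(1))\Delta_a$, and the policy commits to $a^*$ in step 3. By the claim, its plan costs at most $(1+o(1))\,\ell\sum_{a\ne a^*}(x_a+\epsilon)\Delta_a$. Step 1 and the exceptional events cost $o(\ell)$. Since $x$ and $\epsilon$ were arbitrary, $\Rb_n\le(C(\theta)+o(1))\ell$. Lemma~\ref{lem:two}, with $M=O(w)$ and $K=\ell^{O(1)}$, gives $R_n=\Rb_n+o(\ell)$.
\end{IEEEproof}

The usual lower bound compares the true instance with a memoryless alternative, and pays for the likelihood ratio of all the observations. We instead hide a typical run of the policy inside a coupling with a different mean, and pay only for the most conspicuous row.

Fix a uniformly good policy, a memoryless Bernoulli coupling with column law $\nu$ and mean $\theta$, and $\lambda\in\Lambda(\theta)$. Generate a seed $S$ and an $N\times n$ array $Y$ by running the policy as follows. In slot $t$, draw the entries in $\A_{a(t)}$ jointly as under $\nu$, and draw every other entry $Y_i(t)$ independently with mean $\lambda_i$. Let $Q$ be the resulting law. Under $Q$, the plays and observations have the same law as under the true coupling.

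Let $P_\lambda$ be the law under which all entries are independent with means $\lambda_i$, and let $Y_i$ denote row $i$. Using $Q(\cdot)$ and $P_\lambda(\cdot)$ also for marginal and conditional mass functions, define
\[
\Gamma=\max_i\ln\frac{Q(Y_i)}{P_\lambda(Y_i)},\qquad I=\ln\frac{Q(Y\mid S)}{Q(Y)} .
\]
Since $Q(Y)\ge2^{-b_n}Q(Y\mid S)$, a policy of rate $\rho$ has
\begin{equation}\label{eq:I}
I\le(\rho+o(1))\,\ell .
\end{equation}
We write $U\lesssim U'$ if $Q\{U>U'+\epsilon\ell\}\to0$ for every $\epsilon>0$.

\begin{lemma}\label{lem:plant}
$\ell\lesssim\Gamma+I$.
\end{lemma}

\begin{IEEEproof}
Define a measure on arrays by $\mu(y)=e^{-\Gamma(y)}Q(y)$. For each $i$ we have $e^{-\Gamma(y)}\le P_\lambda(y_i)/Q(y_i)$, so the marginal $\mu_i$ of row $i$ satisfies $\mu_i(y_i)\le P_\lambda(y_i)$. The measures $\sigma_i(y_i)=P_\lambda(y_i)-\mu_i(y_i)$ are thus non-negative, and they have a common total mass $\zeta$. Let
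\[
P_n=\mu+\zeta^{1-N}\,\sigma_1\otimes\dots\otimes\sigma_N,
\]
with $P_n=\mu$ if $\zeta=0$. Under $P_n$, row $i$ has law $\mu_i+\sigma_i$, which is i.i.d.\ with mean $\lambda_i$. Continued after slot $n$ with independent entries, $P_n$ is a Bernoulli coupling with mean $\lambda$.

Run the policy on $P_n$, with its seed independent of the array. A pair $(s,y)$ with $Q(s,y)>0$ then has probability
\[
2^{-b_n}P_n(y)\ge2^{-b_n}e^{-\Gamma}Q(y)=e^{-\Gamma-I}\,Q(s,y).
\]
Let $E=\{\Gamma+I\le(1-\epsilon)\ell,\ T_{a^*}\ge n/2\}$, an event determined by $(s,y)$. It follows that $\E_{P_n}T_{a^*}\ge n^\epsilon Q(E)/2$.

Uniform goodness at the true coupling gives $Q\{T_{a^*}\ge n/2\}\to1$. So if the lemma fails, there are $\epsilon,c>0$ and horizons $n_1<n_2<\cdots$ at which $Q(E)\ge c$. We may assume $n_k^{\epsilon/2}\ge2^k$. The mixture $\sum_{k\ge1}2^{-k}P_{n_k}$ is a single Bernoulli coupling with mean $\lambda$, because all its components have the same row laws. Under it $a^*$ is not optimal, yet $\E T_{a^*}\ge c\,n_k^{\epsilon/2}/2$ at horizon $n_k$. This contradicts uniform goodness.
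\end{IEEEproof}

To bound $\Gamma$ we use the following standard fact.

\begin{lemma}\label{lem:pred}
Let $Z_1,\dots,Z_n$ be finite-valued and adapted to a filtration. Let $f_t$ be the conditional mass function of $Z_t$ under $Q$ given the past, and let $g_t$ be any mass function determined by the past. Then $\sum_t\ln g_t(Z_t)\lesssim\sum_t\ln f_t(Z_t)$.
\end{lemma}

\begin{IEEEproof}
The product $\prod_tg_t(Z_t)/f_t(Z_t)$ has mean at most $1$. Apply Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(b)]
Suppose that $R_n\le c\ell$ along a subsequence, where $0\le c<c'<(1-\rho)C(\theta)$. We work along this subsequence. Let $\hat x=(T_a/\ell)_{a\ne a^*}$. With probability at least $1-c/c'$, it lies in the compact set $D=\{x\ge0:\sum_ax_a\Delta_a\le c'\}$.

For $x\in D$, the vector $x/(1-\rho)$ is infeasible in~\eqref{eq:C}. Hence $D$ is covered by the open sets
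\[
\bigl\{x:\ \max_im_i(x)\,d(\theta_i,\lambda_i)<1-\rho-\epsilon\bigr\},\qquad\lambda\in\Lambda(\theta),\ \epsilon>0 .
\]
Finitely many of them suffice. Along a further subsequence, one fixed set contains $\hat x$ with probability bounded away from zero. Construct $Q$ from its $\lambda$.

Let $r_i(1)=\theta_i/\lambda_i$ and $r_i(0)=(1-\theta_i)/(1-\lambda_i)$. Apply Lemma~\ref{lem:pred} to $Z_t=Y_i(t)$, with the filtration generated by the seed and the columns, and with $g_t$ the conditional law given only the past of row $i$. This gives
\[
\ln\frac{Q(Y_i)}{P_\lambda(Y_i)}\lesssim\sum_{t:\,i\in\A_{a(t)}}\ln r_i(Y_i(t)).
\]
The right side vanishes for $i\in\A_{a^*}$. For other $i$ it equals $\ell\,m_i(\hat x)\,d(\theta_i,\lambda_i)$ plus a martingale of variance $O(\sum_{a\ne a^*}\E T_a)=O(\ell)$. By Chebyshev's inequality, $\Gamma\lesssim\ell\max_im_i(\hat x)\,d(\theta_i,\lambda_i)$. Together with~\eqref{eq:I}, this shows that $\Gamma+I\le(1-\epsilon/2)\ell$ with probability bounded away from zero, contrary to Lemma~\ref{lem:plant}.
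\end{IEEEproof}

\begin{remark}
With $\sum_i$ in place of $\max_i$, \eqref{eq:C} becomes the Graves--Lai program for independent variables~\cite{Co}. Its value $C_{\rm GL}$ satisfies $C_{\rm GL}\le C(\theta)\le L\,C_{\rm GL}$, since it is enough to consider alternatives that differ from $\theta$ on a single $\A_a$. When the arms are the unit vectors, both equal the Lai--Robbins constant. So in the classic problem arbitrary coupling costs nothing asymptotically, even though it defeats UCB1.
\end{remark}

\begin{remark}
The bound on $\Rb_n$ in Theorem~\ref{th:block} uses only Hoeffding's inequality on intervals, which also holds for martingale differences. It is therefore valid whenever $\E[X_i(t)\mid X_i(1),\dots,X_i(t-1)]=\theta_i$, the hypothesis of Remark~3 in~\cite{GKJ}.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Matchings and Spanning Trees}

When $U$ users are matched to $U'\ge U$ channels, we have $N=UU'$ and $L=U$. Block-LLR solves one assignment problem per block, and the leading term of its bound is $O(U^2U'\ln n/\Delta_{\min})$. This holds however the primary traffic moves between channels, provided that each user--channel process is i.i.d.

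For costs, minimize with the weights $\max\{0,\hat\theta_i-\sqrt{3\ell/(2m_i)}\}$. On the good event these lie between $\theta_i-2\sqrt{3\ell/(2m_i)}$ and $\theta_i$, so the proof of Theorem~\ref{th:block} is unchanged. For spanning trees of a graph $(V,E)$ the leading term is $O(|E||V|\ln n/\Delta_{\min})$.

\subsection{Disjoint Paths}\label{sec:paths}

Let $\F$ consist of the incidence vectors of $N/L\ge2$ disjoint paths of $L$ links. In the \emph{$(p,q)$-instance}, all entries of the array are independent Bernoulli variables, with mean $q$ on one path and mean $p$ on the others, where $0<p<q<1$. The constraint in~\eqref{eq:C} reads $x_a\ge1/d(p,q)$ for each non-optimal path, so
\[
C(\theta)=\frac{(N-L)(q-p)}{d(p,q)} .
\]
A uniformly good deterministic policy must thus try each bad path as often as if it could observe only one of its $L$ links.

\section{Policies with Random Bits}\label{sec:bits}

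The coupling of Lemma~\ref{lem:plant} places misleading values in the slots that the policy will sample. A seed can hide those slots. We now measure its worth on the disjoint paths of Section~\ref{sec:paths}.

Let $C_\rho$ be the infimum of $\limsup R_n/\ln n$ on the $(p,q)$-instance, over uniformly good policies of rate $\rho$. With $V$ the average of $L$ independent Bernoulli variables of mean $p$, let
\[
\kappa(p,q)=\max_{0\le\beta\le1}\E\ln\bigl(1+\beta(q-V)\bigr).
\]
This function is positive and continuous for $0<p<q<1$.

\begin{theorem}\label{th:bits}
On the $(p,q)$-instance, for $0\le\rho\le1$,
\[
1-\rho+\frac\rho L\ \le\ \frac{C_\rho}{C(\theta)}\ \le\ 1-\rho+\rho\,\frac{d(p,q)}{\kappa(p,q)} .
\]
The upper bound is achieved by a policy that does not know $p$, $q$ or the best path. Moreover, for all fixed $\rho\ge0$, $p$ and $L$,
\[
\lim_{q\downarrow p}\frac{C_\rho}{C(\theta)}=\max\Bigl\{1-\rho+\frac\rho L,\ \frac1L\Bigr\}.
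\]
\end{theorem}

The policy samples each path partly in fixed slots and partly in hidden ones. Given $k$ windows of $w$ slots, a \emph{selection} picks one slot from each window. Fix $z\in(0,1)$, $\beta\in[0,1]$ and an integer $b\ge0$. Given values $V(t)\in\{0,1/L,\dots,1\}$ in the windows, say that a selection \emph{passes} if
\[
\prod_{t\text{ selected}}\bigl(1+\beta(z-V(t))\bigr)\ge2^b .
\]

\begin{lemma}\label{lem:list}
There is a list of $2^b$ selections, with repetitions allowed, that has the following property. For all values whose average in each window is at least $z$, fewer than $H=2+kw\ln(L+1)$ selections in the list pass.
\end{lemma}

\begin{IEEEproof}
Fix such values. For a uniformly random selection the factors are independent and positive, with means at most $1$. So it passes with probability at most $2^{-b}$. Draw $2^b$ selections independently, and let $Z$ of them pass. Then $\E e^Z\le e^{e-1}<e^2$, so $\Pr\{Z\ge H\}<(L+1)^{-kw}$. There are at most $(L+1)^{kw}$ choices of values, and a union bound completes the proof.
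\end{IEEEproof}

Let $V_a(t)$ be the average of $X_i(t)$ over path $a$, and let $b=\lfloor\rho\log_2n\rfloor$. The policy is Algorithm~\ref{alg:bits}. It completes all tests before acting on any of them.

\begin{algorithm}[ht]
\caption{Learning with $b$ random bits on disjoint paths}\label{alg:bits}
\begin{algorithmic}[1]
\State Play each path $v$ times. Let $\tilde a$ have the largest average of $V_a$. Let $\tilde q$ be this average and $\tilde p$ the average over the other paths. Put $p'=\tilde p+2\delta$ and $z=\tilde q-4\delta$. If $p'\ge z$, go to step 7.
\State Put $k_1=\lceil((1-\rho)\ell+\sqrt\ell)/d(p',z)\rceil$ and $k_2=\lceil(\rho\ell+\ell^{3/4})/\kappa(p',z)\rceil$. Let $\beta$ attain $\kappa(p',z)$. If $\max(k_1,k_2)>w$, go to step 7.
\State Play $\tilde a$ for $w$ slots. Test whether the average of $V_{\tilde a}$ is at least $z+2\delta$.
\State For each $a\ne\tilde a$, play $a$ for $k_1$ slots. Test whether each of its links has average at most $p'$.
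\State For each $a\ne\tilde a$, use the next $k_2$ windows of $w$ slots. Let the seed pick a selection from the list of Lemma~\ref{lem:list}. Play $a$ in the selected slots and $\tilde a$ in the others. Test whether the selection passes for $V_a$.
\State If all tests succeed, commit to $\tilde a$.
\State Run the fallback step of Algorithm~\ref{alg:box}.
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bits}]
\emph{Lower bound.} It suffices to work along subsequences with $R_n=O(\ell)$. Fix a non-optimal path $a$, with links numbered $1,\dots,L$. Let $\lambda$ equal some $q'\in(q,1)$ on these links and $\theta$ elsewhere, and construct $Q$ as before. Let $r(1)=p/q'$ and $r(0)=(1-p)/(1-q')$.

Let $\pi_t$ be the $Q$-probability that $a(t)=a$, given the earlier columns of $Y$ but not the seed. Given those columns, $Y_1(t),\dots,Y_L(t)$ are i.i.d.\ with mean $p$ with probability $\pi_t$, and i.i.d.\ with mean $q'$ otherwise. The remaining entries are independent of these and distributed as under $P_\lambda$. For $i\le L$ put
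\[
h_i=\sum_{t=1}^n\ln\bigl(1-\pi_t+\pi_t\,r(Y_i(t))\bigr).
\]
By symmetry, $h_i-h_1$ is a sum of martingale differences. They are bounded by a constant times $\pi_t$, so its variance is $O(\E\sum_t\pi_t)=O(\E T_a)=O(\ell)$. Hence $h_i\lesssim h_1\lesssim h_i$.

We apply Lemma~\ref{lem:pred} three times, with the filtration of the columns alone. First take $Z_t=Y_1(t)$, with $g_t$ the Bernoulli law of mean $q'$. This gives $0\lesssim h_1$. Next take $Z_t=Y_i(t)$, with $g_t$ the conditional law given the past of row $i$. This gives $\ln(Q(Y_i)/P_\lambda(Y_i))\lesssim h_i$ for $i\le L$. For the other rows the logarithm is $0$, so
\begin{equation}\label{eq:G}
\Gamma\lesssim h_1 .
\end{equation}
Last, take $Z_t=Y(t)$, with $g_t$ the product of the conditional laws of its entries. This gives $\sum_{i\le L}h_i\lesssim\ln(Q(Y)/P_\lambda(Y))$.

Given the seed, on the other hand, the earlier columns determine $a(t)$. So
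\[
\ln\frac{Q(Y\mid S)}{P_\lambda(Y)}=\sum_{t:\,a(t)=a}\ \sum_{i\le L}\ln r(Y_i(t))\lesssim L\,T_a\,d(p,q'),
\]
again by Chebyshev's inequality. Subtracting,
\begin{equation}\label{eq:IL}
I\lesssim L\bigl(T_a\,d(p,q')-h_1\bigr).
\end{equation}
Lemma~\ref{lem:plant}, together with~\eqref{eq:I}, \eqref{eq:G} and~\eqref{eq:IL}, now gives
\[
\ell\lesssim\Gamma+\frac IL+\Bigl(1-\frac1L\Bigr)I\lesssim T_a\,d(p,q')+\Bigl(1-\frac1L\Bigr)\rho\,\ell .
\]
Since $0\lesssim h_1$, \eqref{eq:G} and~\eqref{eq:IL} also give $\ell\lesssim L\,T_a\,d(p,q')$. Hence
\[
\E T_a\ge\bigl(\max\{1-\rho+\rho/L,\,1/L\}-o(1)\bigr)\,\ell/d(p,q').
\]
Multiply by $\Delta_a=L(q-p)$, sum over the non-optimal paths, and let $q'\downarrow q$. This proves $C_\rho/C(\theta)\ge\max\{1-\rho+\rho/L,1/L\}$ for every $\rho\ge0$.

\emph{Algorithm~\ref{alg:bits} is uniformly good.} Let $\rho\le1$, and take any Bernoulli coupling. The triple $(\tilde a,\tilde p,\tilde q)$ has $\ell^{O(1)}$ possible values. It determines all parameters, all windows, and the slots of steps 3, 4 and 7. As before, the fallback errs with probability $o(1/n)$.

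Fix a value of the triple with $\tilde a$ non-optimal. We bound the unconditional probability that all the tests it prescribes succeed. If $\E V_{\tilde a}\le z+\delta$, the test of step 3 succeeds with probability at most $2Le^{-2w\delta^2}$.

Otherwise an optimal path $a$ has $\E V_a>z+\delta$. One of its links has mean above $z$, so its test in step 4 succeeds with probability at most
\[
e^{-k_1d(p',z)}\le n^{\rho-1}e^{-\sqrt\ell}.
\]
Except with probability $2Lk_2e^{-2w\delta^2}$, the average of $V_a$ in each of its windows is at least $z$. Both of these events depend on the array only. Given an array with such window averages, the seed is still uniform, so the test of $a$ in step 5 succeeds with probability at most $H2^{-b}=O(w^2n^{-\rho})$.

In either case, all tests succeed with probability at most $\ell^{O(1)}e^{-\sqrt\ell}/n$. Summing over the triples, a wrong commitment has probability $o(1/n)$. Commitment occurs within $O(w^2)$ slots, so $\Rb_n=O(\ell^3)$.

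\emph{Regret on the $(p,q)$-instance.} With probability $1-e^{-\Omega(\ell^{1/4})}$, step 1 gives
\[
\tilde a=a^*,\qquad p+\delta\le p'\le p+3\delta,\qquad q-5\delta\le z\le q-3\delta .
\]
In that case $k_1=((1-\rho)/d(p,q)+o(1))\ell$ and $k_2=(\rho/\kappa(p,q)+o(1))\ell$. Later observations are independent of step 1 and of the seed. Since $k_1=\Omega(\sqrt\ell)$, the tests of steps 3 and 4 fail with probability $e^{-\Omega(\ell^{1/4})}$.

In step 5, the logarithms of the factors are independent and lie in $[\ln z,\ln2]$. Their means are at least $\kappa(p',z)$ because $p\le p'$. Their sum therefore has mean at least $b\ln2+\ell^{3/4}$, and by Hoeffding's inequality the test fails with probability $e^{-\Omega(\sqrt\ell)}$.

By the previous part, all these failures together cost $o(1)$. Without them, each non-optimal path is played $v+k_1+k_2$ times. This proves the upper bound.

\emph{The limit.} Let $\eta=q-p\to0$ and $\sigma^2=p(1-p)$. Then $d(p,q)\sim\eta^2/(2\sigma^2)$. Taking $\beta=L\eta/\sigma^2$ gives
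\[
\kappa(p,q)\ge\beta\eta-\frac{\beta^2}{2}\Bigl(\frac{\sigma^2}L+\eta^2\Bigr)-O(\beta^3)\sim\frac{L\eta^2}{2\sigma^2}.
\]
Hence $\limsup d(p,q)/\kappa(p,q)\le1/L$, and the two bounds meet for $\rho\le1$. For $\rho>1$, use $C(\theta)/L\le C_\rho\le C_1$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

We have studied bandits with linear rewards when each process is i.i.d.\ and the coupling between processes is unknown. The standard index policy can fail, but with a known horizon a block version of it recovers the optimal order of regret. For Bernoulli variables and a unique optimal arm, the optimal deterministic coefficient is given by a program with a maximum of divergences in place of their sum. On disjoint paths with a small gap, it decreases linearly with the number of random bits, until $\log_2n$ bits have reduced it by a factor of $L$.

Several questions remain. For a general set of arms we have only the lower bound $(1-\rho)C(\theta)$, and the exact trade-off with random bits is open. The coupling of Theorem~\ref{th:fail} is stationary, but those of Lemma~\ref{lem:plant} need not be, and we do not know the optimal deterministic coefficient when only stationary couplings must be handled. It would also be useful to attain $C(\theta)$ with polynomial computation and without knowledge of the horizon.

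\end{document}
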